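# Necessary and Sufficient Conditions for the Global Convergence of Model Predictive Path Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which parameters finite-sample Model Predictive Path Integral Control (MPPI) is a global optimisation method. With inverse temperature $\alpha$, sampling standard deviation $\sigma\le1$ and $N\ge2$ samples, the MPPI iterates form an ergodic Markov chain. Consider smooth non-convex objectives with finitely many critical points and a unique, non-degenerate global minimiser, which are bounded perturbations of strongly convex functions. In every dimension $d\ge2$, the stationary law concentrates at the global minimiser of every such objective if and only if

$$\min\Big\{\alpha N,\ \ \alpha+\frac1\sigma,\ \ N\sigma+\frac1{\alpha\sigma},\ \ \alpha N\sigma^2+\frac1{\alpha N\sigma^2}+\frac{\log(1/\sigma)}{\alpha}\Big\}\to\infty .$$

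Thus two samples per iteration can suffice, and so can an arbitrarily high temperature. At very low temperature the exact threshold is $N\gg1/\sigma$ in every such dimension. Lowering the temperature can destroy global convergence, and so can adding samples. We also bound the number of iterations and extend the low-temperature result to non-smooth objectives.

## 1. Introduction

MPPI (Williams et al., 2018) improves a control sequence by drawing Gaussian perturbations and averaging them with exponential weights. It is used mainly on non-convex problems, and its user has to choose a temperature, a sampling variance and a sample size. A basic question is which of these choices lead to the global optimum.

Fiedler and Borghi (2026) show that good choices exist. If the inverse temperature is large and $N$ is of order $\epsilon^{-d}e^{r^2/(2\sigma^2)}$, then MPPI started within distance $r$ of the minimiser reaches accuracy $\epsilon$ with high probability. With that many samples, a single batch already covers the minimiser. Their analysis leaves open what happens with fewer samples, at higher temperatures, and over long runs.

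We give a criterion that is both necessary and sufficient for long-run global convergence, over the whole parameter range. The criterion reflects two ways of leaving a local minimum. The iterate can diffuse over a barrier, driven by the sampling error, or it can hop across the barrier when a few samples land in a better well. Either mechanism can select the global minimum, but their competition can select a wrong one.

**Related Work.** Fornasier et al. (2026) prove convergence of mean-field MPPI, also called Consensus Hopping (Riedl et al., 2023), at low temperature. Finite-sample guarantees are given by Fiedler and Borghi (2026), Haug (2026) and Lei et al. (2026). Yi et al. (2026) obtain global convergence through Gaussian smoothing and annealing. Fazlyab et al. (2026) prove stationarity results, and Naldi et al. (2026) study the iteration at fixed positive temperature. These works give sufficient conditions and treat the deviation from the mean-field step as an error. We are not aware of an earlier characterisation of the globally convergent parameters.

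Our result is similar in spirit to Hajek's (1988) criterion for simulated annealing and Cerf's (1998) critical population size for genetic algorithms. Lande (1976) found, by a diffusion approximation in population genetics, that the population size acts as an inverse temperature. A preference for wide optima is known in evolutionary models as well (Wilke et al., 2001). Our proofs adapt the comparison of transition rates due to Freidlin and Wentzell (2012). Their theory does not apply directly, because rare long hops can compete with diffusive motion.

**Contributions.** *First*, we prove the criterion in the abstract (Theorem 2). *Second*, we give finite-time versions of its sufficiency part, including one for non-smooth objectives (Theorems 3 and 4). *Third*, we identify two regimes in which the chain spends almost all of its time away from the global minimiser, even when started there (Theorem 5).

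**Outline.** Section 2 fixes the setting. Section 3 states the criterion and the convergence results, and Section 4 describes the failures. Section 5 treats a class of control problems, and Section 6 concludes. Proofs are in the supplementary material.

## 2. MPPI as a Markov Chain

Let $f:\mathbb R^d\to\mathbb R$, $\alpha>0$, $\sigma\in(0,1]$ and $N\ge2$. Given $\hat x_k$, draw fresh independent samples $X_1,\dots,X_N\sim\mathcal N(\hat x_k,\sigma^2I)$ and set

$$\hat x_{k+1}=\sum_{i=1}^Nw_iX_i,\qquad w_i=\frac{e^{-\alpha f(X_i)}}{\sum_je^{-\alpha f(X_j)}} .$$

We write $P$ for the transition kernel. A covariance $\sigma^2\Sigma_0$ with fixed $\Sigma_0\succ0$ reduces to this case by a linear change of variables.

**Assumption 1 (Objective function).**

- (F1) $f=q+\psi$, where $q\in C^2$ is strongly convex with bounded Hessian, and $\psi$ is bounded and Lipschitz.
- (F2) $f$ has a unique global minimiser $x_\ast$.
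- (F3) $f$ is $C^2$ near $x_\ast$, and $\nabla^2f(x_\ast)\succ0$.

**Assumption 2 (Smooth objective).** In addition to Assumption 1, $f$ is $C^2$, has a bounded Hessian, and has finitely many critical points.

The perturbation $\psi$ need not be small, so there can be arbitrarily many local minima of arbitrary depth. Under Assumption 2, the *critical depth* is

$$c_\ast=\max_{z:\,\nabla f(z)=0}\ \Big(\inf_{y}\max_t f(y(t))-f(z)\Big)\ge0,$$

where $y$ runs over the continuous paths from $z$ to $x_\ast$.

**Proposition 1.** *Under Assumption 1, $P$ has a unique invariant probability measure $\pi$. For every $\hat x_0\in\mathbb R^d$, the law of $\hat x_k$ converges to $\pi$ in total variation.*

Long-run global convergence therefore means that $\pi$ is close to $\delta_{x_\ast}$.

## 3. Global Convergence

Let $\Theta(\alpha,\sigma,N)=\min\{\Theta_1,\Theta_2,\Theta_3,\Theta_4\}$, with the following terms.

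| Term | Failure when the term stays bounded |
|---|---|
| $\Theta_1=\alpha N$ | sampling noise prevents concentration |
| $\Theta_2=\alpha+1/\sigma$ | smoothing displaces the minimiser |
| $\Theta_3=N\sigma+1/(\alpha\sigma)$ | a wide well beats a deeper one |
| $\Theta_4=\alpha N\sigma^2+1/(\alpha N\sigma^2)+\log(1/\sigma)/\alpha$ | averaging two wells sends the chain into a third |

**Theorem 2.** *Let $d\ge2$, and let $(\alpha_n,\sigma_n,N_n)$ be any sequence of parameters. The following are equivalent.*

1. *For every $f$ satisfying Assumption 2, the invariant measures $\pi_n$ converge weakly to $\delta_{x_\ast}$.*
2. *$\Theta(\alpha_n,\sigma_n,N_n)\to\infty$.*

To state a finite-time version, define

$$\bar\alpha=\min\{\alpha,1/\sigma\},\qquad \beta=2(N-1)\bar\alpha,\qquad h=(1-1/N)\,\bar\alpha\sigma^2 .$$

For small $\sigma$ and $\alpha\sigma$, one MPPI step has mean close to $-h\nabla f$ and covariance close to $(2h/\beta)I$. So $h$ acts as a time step and $\beta$ as an effective inverse temperature.

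**Theorem 3.** *Let $d\ge1$, let $f$ satisfy Assumption 2, and let $\epsilon,r>0$ and $\gamma>c_\ast$. There is $\Theta_0=\Theta_0(f,\epsilon,r,\gamma)$ such that, if $\Theta(\alpha,\sigma,N)\ge\Theta_0$ and $|\hat x_0-x_\ast|\le r$, then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb P\big(|\hat x_k-x_\ast|>\epsilon\big)\le\epsilon\qquad\text{for all integers }K\ge e^{\gamma\beta}/h. \tag{1}$$

*In particular, $\lim_k\mathbb P(|\hat x_k-x_\ast|>\epsilon)\le\epsilon$ for every $\hat x_0\in\mathbb R^d$.*

Two special cases lie outside the reach of mean-field arguments.

- **Two samples.** The theorem applies to $N=2$, with $\alpha$ large and then $\sigma$ small. The time scale $e^{c_\ast\beta}$ is the one known for simulated annealing (Hajek, 1988; Holley et al., 1989).
- **High temperature.** For any fixed $\alpha>0$, however small, we have $\Theta\to\infty$ as $\sigma\to0$ and $N\to\infty$, at arbitrary relative speeds. Fiedler and Borghi (2026) expect high-temperature guarantees to require restricted objective classes. Assumption 2 is enough, and it places no limit on the number or depth of local minima.

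At low temperature, smoothness is needed only near $x_\ast$.

**Theorem 4.** *Let $d\ge1$, let $f$ satisfy Assumption 1, and let $\epsilon,r,\gamma>0$. There is $C=C(f,\epsilon,r,\gamma)$ such that the conclusions of Theorem 3 hold whenever*

$$\alpha\ge C\log(e/\sigma)\qquad\text{and}\qquad N\ge C\max\Big\{\frac1\sigma,\frac1{\alpha\sigma^2}\Big\}.$$

For very large $\alpha$, the factor $e^{r^2/(2\sigma^2)}$ in the known sample size is thus replaced by $1/\sigma$, at the price of more iterations. Theorem 2 shows that the order $1/\sigma$ is optimal there.

## 4. Failure of Global Convergence

When $\Theta_3$ or $\Theta_4$ stays bounded, MPPI can lose the global minimiser altogether.

**Theorem 5.** *Let $d\ge2$ and $\sigma_n\to0$, and suppose that $\min\{\Theta_3,\Theta_4\}$ stays bounded. Then there are an $f\in C^\infty$ satisfying Assumption 2 and a neighbourhood of its global minimiser whose $\pi_n$-measure tends to zero along a subsequence.*

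Informally, climbing out of a well has probability $e^{-\text{const}\cdot\beta}$, while placing one sample at a fixed distance has probability $e^{-\text{const}/\sigma^2}$. The product $\beta\sigma^2$ decides which is more likely.

If $\alpha\sigma\gtrsim1$, selection saturates, and the cost of climbing is bounded by a multiple of the distance travelled, however steep the slope. Unless hops dominate, which requires $N\sigma\gg1$, a wide well can then win. This gives $\Theta_3$.

If $\alpha\sigma\ll1$, both mechanisms favour low values of $f$. But once $\alpha\gtrsim\log N$, one distant sample can carry half of the weight. The next iterate then lies midway between two wells, possibly on a high ridge. When $\beta\sigma^2\asymp1$, this shortcut can change the stationary law. This gives $\Theta_4$.

**Example 6 (Phase diagram).** Let $\sigma\to0$, $\alpha=\sigma^{-a}$ and $N=\lceil2\sigma^{-b}\rceil$, with $a\in\mathbb R$ and $b\ge0$. By Theorem 2, global convergence fails for some objective exactly on

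$$\{a+b\le0\}\ \cup\ \{a\ge1,\ b\le1\}\ \cup\ \{a+b=2,\ 0<a<1\}.$$

With two samples, $\alpha=\sigma^{-1/2}$ succeeds and the lower temperature $\alpha=\sigma^{-1}$ fails. With $\alpha=\sigma^{-1/2}$, the sample size $N=2$ succeeds, $N\asymp\sigma^{-3/2}$ fails, and $N\asymp\sigma^{-2}$ succeeds again.

## 5. Applications to Optimal Control

Consider the system $s_{t+1}=As_t+Ba_t$ with fixed initial state, and the objective

$$f(a)=\sum_{t=0}^{T-1}\big(s_t^\top Qs_t+a_t^\top Ra_t+\ell(s_t)\big)+\langle v,a\rangle,\qquad Q\succeq0,\quad R\succ0.$$

Here $\ell$ is a bounded Lipschitz penalty, for example for obstacles. Then (F1) holds, so Theorem 4 applies whenever (F2) and (F3) hold.

If $\ell$ is also $C^2$ with bounded Hessian, then Assumption 2 holds for almost every $v$. By Sard's theorem, the critical points are non-degenerate for almost every $v$. They lie in a bounded set, so they are then finite in number. Moreover, $v\mapsto\min_af(a)$ is concave and hence almost everywhere differentiable. Every minimiser is a supergradient of this function, which gives uniqueness. Theorem 3 therefore applies to generic problems of this form, already with two rollouts per iteration.

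## 6. Conclusion

A single explicit quantity decides whether MPPI is a global optimiser in the long run. The admissible region is much larger than the low-temperature, large-sample regime, and it is monotone in neither $\alpha$ nor $N$.

The thresholds $\Theta_0$ and $C$ come from compactness arguments and are not explicit. The iteration count in (1) is exponential in $\beta$ and is far from optimal for very large $N$, so we do not claim a smaller total number of function evaluations. Our assumptions are also stronger than those of Fiedler and Borghi (2026). The exact criterion for $d=1$, the full criterion for non-smooth objectives, and time-varying parameters remain open.

## Appendix A. Supplementary Material

**Notation.** We write $B_r(x)$ for the closed Euclidean ball and $B_r=B_r(0)$. We normalise $f(x_\ast)=0$ and $q\ge0$. Constants $c,C>0$ may change from line to line and never depend on $\alpha,\sigma,N$. A step from $x$ is written

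$$X_i=x+\sigma Z_i,\qquad x^+=x+\sigma\xi,\qquad \xi=\sum_iw_iZ_i,\qquad\bar Z=\frac1N\sum_iZ_i .$$

We use $\mathbb P(|Z_1|\ge t)\le2^{d/2}e^{-t^2/4}$.

Limits refer to a sequence of parameters whose index is suppressed, and asymptotic estimates hold for large indices. Passing to a subsequence, we assume that all parameter combinations under discussion converge in $[0,\infty]$. We set

$$\lambda=\lim\frac{2\log(1/\sigma)}{\alpha}.$$

### A.1 Empirical Free Energy and Drift

For $k\le N$, let $\mathcal E_k=-\frac1\alpha\log\big(\frac1k\sum_{i\le k}e^{-\alpha f(X_i)}\big)$. The monotonicity in part (i) below is that of Burda et al. (2016). Part (iii) uses an averaging argument of Hoeffding (1963).

**Lemma 7 (Empirical free energy).**

*(i) We have $\mathbb E\mathcal E_N\le\mathbb E\mathcal E_k$ and*

$$\sum_iw_if(X_i)=\mathcal E_N-\frac1\alpha\sum_iw_i\log(Nw_i)\le\mathcal E_N\le\frac1N\sum_if(X_i).$$

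*(ii) Let $e$ be a unit vector and $G>0$. Suppose that $f(X_1)-f(X_2)\ge\sigma G$ whenever $|Z_1|,|Z_2|\le2$ and $\langle e,Z_1-Z_2\rangle\ge2$. Then, with $c=c(d)$,*

$$\mathbb E\mathcal E_2\le\mathbb Ef(X_1)-c\,\sigma G\min\{\alpha\sigma G,1\}.$$

*(iii) Let $L,G_0,G_1>0$. There are $\theta,\alpha_1,C>0$, depending only on these numbers and $d$, with the following property. Suppose that $\bar\alpha\ge\alpha_1$, $|g|\le G_1$ and*

$$|f(y)-f(x)-\langle g,y-x\rangle|\le\tfrac L2|y-x|^2\quad\text{for all }y. \tag{2}$$

*Then $\log\mathbb Ee^{\theta\beta(\mathcal E_N-f(x))}$ is at most $C\beta\sigma$, and it is at most $-\theta\beta\sigma^2$ if $|g|\ge G_0$.*

**Proof.** *Ad (i).* The identity follows from $\log(Nw_i)=\alpha(\mathcal E_N-f(X_i))$, and the subtracted term is nonnegative. By convexity of $-\log$, $\mathcal E_N$ is at most the average of the free energies of all subsets of $k$ samples. This gives the remaining claims.

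*Ad (ii).* We have

$$\mathcal E_2=\frac{f(X_1)+f(X_2)}2-\frac1\alpha\log\cosh\frac{\alpha(f(X_1)-f(X_2))}2 .$$

Now use $\log\cosh t\ge c\min\{t^2,|t|\}$ on the stated event, whose probability depends only on $d$.

*Ad (iii).* Let $j=\lfloor N/2\rfloor$, $\Psi=\mathcal E_2-f(x)$ and $\tau=\theta\beta/j\le4\theta\bar\alpha$. The average over all pairs equals the average, over all permutations, of the mean over $j$ disjoint pairs. Jensen's inequality therefore gives

$$\mathbb Ee^{\theta\beta(\mathcal E_N-f(x))}\le(\mathbb Ee^{\tau\Psi})^j.$$

We have $|\Psi|\le C\sigma(1+|Z_1|^2+|Z_2|^2)$ and $\tau\sigma\le4\theta$. For small $\theta$, it follows that $\mathbb Ee^{\tau\Psi}\le1+\tau\mathbb E\Psi+C\tau^2\sigma^2$. The logarithm in question is thus at most

$$\theta\beta\big(\mathbb E\Psi+C\theta\bar\alpha\sigma^2\big).$$

Since $\mathbb E\Psi\le C\sigma^2$ and $\bar\alpha\sigma\le1$, the first bound follows. If $|g|\ge G_0$ and $\alpha_1\ge4L/G_0$, then (ii) applies with $e=g/|g|$ and $G=G_0$. It gives $\mathbb E\Psi\le C\sigma^2-c\bar\alpha\sigma^2$. Choose $\theta$ small and then $\alpha_1$ large. ∎

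**Lemma 8 (Drift).** *Let Assumption 1 hold.*

*(i) For all parameters and all $x$,*

$$Pq(x)-q(x)\le C(1+\alpha)\sigma^2-c\,\sigma|x|\min\{\alpha\sigma|x|,1\}.$$

*(ii) There is $R_0\ge1$ such that, for all parameters with $\alpha\ge1$, we have $Pq-q\le C$ everywhere and $Pq(x)-q(x)\le-c\sigma^2|x|$ for $|x|\ge R_0$.*

**Proof.** For large $|x|$, Lemma 7(ii) applies with $e=\nabla q(x)/|\nabla q(x)|$ and $G=c|x|$. Hence

$$\mathbb E\mathcal E_N\le\mathbb Ef(X_1)-c\,\sigma|x|\min\{\alpha\sigma|x|,1\}. \tag{3}$$

*Ad (i).* By convexity of $q$, Lemma 7(i) and the Gibbs variational inequality,

$$q(x^+)\le\sum_iw_i(f-\psi)(X_i)\le\mathcal E_N+\frac1\alpha\log\Big(\frac1N\sum_ie^{-\alpha\psi(X_i)}\Big).$$

By Jensen's inequality and Gaussian concentration for Lipschitz functions, the last term has mean at most $-\mathbb E\psi(X_1)+C\alpha\sigma^2$. Also $\mathbb Eq(X_1)\le q(x)+C\sigma^2$. For large $|x|$, the claim follows from (3). For bounded $x$, use $\mathbb E\mathcal E_N\le\mathbb Ef(X_1)$ and enlarge $C$.

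*Ad (ii).* The first claim follows from $q(x^+)\le\frac1N\sum_iq(X_i)+2\|\psi\|_\infty$. The second follows from (i) if $\alpha\le1/\sigma$. Let therefore $\alpha>1/\sigma$, and let $|x|$ be large.

Put $D(y)=f(y)-f(x)$, and define a probability measure $\nu$ by $\nu(\Phi)=\mathbb E\sum_iw_i\Phi(X_i)$. Its density with respect to $\mathcal N(x,\sigma^2I)$ is $\varrho(y)=N\,\mathbb E[w_1\mid X_1=y]$, a nonincreasing function of $f(y)$. Consequently,

$$\varrho(y)\le\frac1{\mathbb P(f(X_1)\le f(y))},\qquad \nu(D_+)\le\mathbb ED_+(X_1)\le C\sigma|x|.$$

For $0\le t\le|x|$, the set $\{f\le f(x)-t\}$ contains a ball of radius $\sigma$ whose centre lies at distance $C(\sigma+t/|x|)$ from $x$, in direction $-\nabla q(x)$. Thus

$$\log\varrho(y)\le C\Big(1+\frac{D_-(y)}{\sigma|x|}\Big)^2\qquad\text{if }D_-(y)\le|x|.$$

So every $y$ satisfies $\min\{1,|y-x|\}\le C(\sigma+D_-(y)/|x|)$ or $\varrho(y)\le e^{|y-x|^2/(4\sigma^2)}$. Integrating and using $D_-=D_+-D$ gives

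$$\int\min\{1,|y-x|\}\,\nu(dy)\le C\sigma+\frac{C\nu(D_-)}{|x|}\le C'\sigma-\frac{C\nu(D)}{|x|}.$$

Since $q(y)-q(x)\le D(y)+C\min\{1,|y-x|\}$, we obtain

$$Pq(x)-q(x)\le(1-C/|x|)\,\nu(D)+C\sigma .$$

By (3), $\nu(D)\le C\sigma-c\sigma|x|$, which finishes the proof. ∎

**Proof of Proposition 1.** The next iterate is a function of $(X_1,\dots,X_N)$ alone. For $x$ in a compact set, the joint density of the samples is bounded below on $B_1^N$. So on each compact set, $P(x,\cdot)$ dominates a multiple of one fixed probability measure supported in $B_1$. The chain is therefore irreducible and aperiodic, and compact sets are small. By Lemma 8(i), $Pq-q$ is bounded above and is at most $-1$ outside a compact set. These properties imply the claim by the Foster–Lyapunov ergodic theorem (Meyn and Tweedie, 2009, Theorems 11.3.4 and 13.0.1). ∎

### A.2 A Flux Inequality and Long Hops

Given a starting point $\bar x$ and $p=1/K$, let $\mu=\sum_{k\ge0}p(1-p)^kP^k(\bar x,\cdot)$. Then

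$$\mu=(1-p)\mu P+p\,\delta_{\bar x}. \tag{4}$$

The left side of (1) is at most $e\,\mu(B_\epsilon(x_\ast)^c)$. For $V$ bounded, and also for $V=q$, equation (4) gives

$$(1-p)\,\mu(V-PV)=p\,\big(V(\bar x)-\mu(V)\big). \tag{5}$$

The invariant measure $\pi$ satisfies (4) with $p=0$. We write $\mathbb P_\mu$ for the law of the MPPI chain with initial law $\mu$.

**Lemma 9 (Flux inequality).** *Let a probability measure $\mu$ satisfy (4), let $\phi:\mathbb R^d\to[0,1]$ be measurable, and let $pm\le\frac12$. Then $\mu P^m\le2\mu$ and*

$$\mathbb P_\mu\Big(\phi(\hat x_0)=0,\ \max_{k\le m}\phi(\hat x_k)\ge\tfrac12\Big)\le4m\Big(p+\mu\big((\phi-P\phi)_+\big)\Big).$$

**Proof.** The measure $\mu$ is invariant for $\tilde P=(1-p)P+p\delta_{\bar x}$. With probability at least $\frac12$, the $\tilde P$-chain makes no restart in $m$ steps. This gives the first claim and shows that passing to $\tilde P$ costs at most a factor two.

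Stop the $\tilde P$-chain when $\phi\ge\frac12$, or at time $m$. By Dynkin's formula and stationarity, the probability of the event for this chain is at most $2m\,\mu((\tilde P\phi-\phi)_+)$. By invariance,

$$\mu\big((\tilde P\phi-\phi)_+\big)=\mu\big((\phi-\tilde P\phi)_+\big)\le p+\mu\big((\phi-P\phi)_+\big).\qquad∎$$

**Lemma 10 (Hops).** *Let Assumption 1 hold, and let $\sigma\to0$, $\beta\sigma^2\to\infty$ and $\lambda<\infty$. For every $\epsilon>0$, we have $P(x,B_\epsilon(x_\ast))\ge e^{-o(\beta)}$, uniformly on compact subsets of $\{f>\lambda\}$.*

**Proof.** Here $\alpha\to\infty$ and $N\le\beta$. Choose $\eta,r_0>0$ such that $f\ge\lambda+3\eta$ on $B_{r_0}(x)$ for all $x$ in the compact set. Choose $\epsilon'\le\epsilon/2$ such that $f\le\eta$ on $B_{\epsilon'}(x_\ast)$. Let $j=\lceil Ne^{-\alpha(\lambda+\eta)}\rceil$.

With probability at least $e^{-Cj/\sigma^2-o(N)}$, the first $j$ samples lie in $B_{\epsilon'}(x_\ast)$ and the others lie in $B_{r_0}(x)$. The first group then has unnormalised weight at least $Ne^{-\alpha(\lambda+2\eta)}$, and the second at most $Ne^{-\alpha(\lambda+3\eta)}$. Hence $x^+\in B_\epsilon(x_\ast)$. Finally,

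$$j/\sigma^2\le\sigma^{-2}+Ne^{-\alpha(\eta+o(1))}=o(\beta).\qquad∎$$

### A.3 Analysis of Small Steps

Throughout this subsection, Assumption 2 holds. Put $f_\sigma(x)=\mathbb Ef(x+\sigma Z_1)$ and $a_i=\alpha(f(X_i)-f(x))$.

**Lemma 11 (Moments and generator).**

*(i) If $s_x:=\alpha\sigma(1+|x|)$ is smaller than a suitable constant, then*

$$\big|\mathbb E[x^+-x]+h\nabla f_\sigma(x)\big|\le C\sigma s_x^2,\qquad\mathbb E|\xi-\bar Z|^2\le Cs_x^2 .$$

*(ii) If $\alpha\sigma\to0$ and $\sigma^2/N\to0$, then for $\phi\in C_c^2$, uniformly on compact sets,*

$$P\phi-\phi=-h\langle\nabla f_\sigma,\nabla\phi\rangle+\frac{\sigma^2}{2N}\Delta\phi+o\Big(h+\frac{\sigma^2}N\Big).$$

**Proof.** *Ad (i).* We have $|a_i|\le Cs_x(1+|Z_i|^2)$. For $t\in[0,1]$, let $w_i(t)\propto e^{-ta_i}$ and $\xi(t)=\sum_iw_i(t)Z_i$. Then $\xi(0)=\bar Z$ and $\xi(1)=\xi$. With $E_t$ denoting the average with weights $w_i(t)$,

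$$\xi'(t)=-E_t[(a-E_ta)(Z-E_tZ)],\qquad\xi''(t)=E_t[(a-E_ta)^2(Z-E_tZ)].$$

Therefore

$$|\xi'(t)|^2+|\xi''(t)|\le Cs_x^2\sum_iw_i(t)(1+|Z_i|^6). \tag{6}$$

Let $\bar a=\frac1N\sum_ia_i$. Jensen's inequality gives $w_i(t)\le\frac1Ne^{t(\bar a-a_i)}$ and $\mathbb Ee^{3|\bar a|}\le\mathbb Ee^{3|a_1|}\le C$. By Hölder's inequality, the right side of (6) has mean at most $Cs_x^2$. Gaussian integration by parts gives

$$\sigma\,\mathbb E\xi'(0)=-\sigma(1-1/N)\,\mathbb E[a_1Z_1]=-h\nabla f_\sigma(x).$$

Taylor's formula in $t$ yields both claims.

*Ad (ii).* We have $\mathbb E\phi(x+\sigma\bar Z)=\phi(x)+\frac{\sigma^2}{2N}(\Delta\phi(x)+o(1))$. By (i), the remaining displacement $\sigma(\xi-\bar Z)$ has mean $-h\nabla f_\sigma(x)+o(h)$ and second moment $O(h^2)$. Its contribution is

$$-h\langle\nabla f_\sigma,\nabla\phi\rangle+o(h)+O(h\sigma/\sqrt N+h^2).\qquad∎$$

The next two lemmas concern the regime

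$$\sigma\to0,\qquad s:=\alpha\sigma\to0,\qquad\beta\to\infty. \tag{7}$$

Here $\beta=2\alpha(N-1)$ and $\sigma^2/N=2h/\beta=o(h)$. The first lemma is the analogue of the Freidlin–Wentzell lower bound.

**Lemma 12 (Steering).** *Assume (7). Let $y:[0,T]\to\mathbb R^d$ be continuous and piecewise $C^1$, with action $I=\frac14\int_0^T|\dot y+\nabla f(y)|^2dt$. For every $\epsilon>0$ there is $\delta>0$ such that*

$$\inf_{x\in B_\delta(y(0))}P^{\lfloor T/h\rfloor}\big(x,B_\epsilon(y(T))\big)\ge e^{-\beta(I+o(1))}.$$

**Proof.** Let $v=\dot y+\nabla f(y)$. Define a law $\mathbb Q$ by shifting every $Z_i$ in step $k$ by $hv(kh)/\sigma$. Then

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_k\frac{Nh^2|v(kh)|^2}{2\sigma^2}=\beta(I+o(1)).$$

Under $\mathbb Q$, step $k$ is an ordinary MPPI step from $\hat x_k+hv(kh)$. Until the chain leaves a fixed compact neighbourhood of the path, Lemma 11(i) shows that its increments have conditional mean $h(v(kh)-\nabla f(\hat x_k)+o(1))$ and conditional variance $o(h)$. The inequalities of Doob and Gronwall give

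$$\max_{k\le T/h}|\hat x_k-y(kh)|\le C\delta+o(1)$$

with $\mathbb Q$-probability tending to one, uniformly in $x$. For small $\delta$, the target event $A$ thus has $\mathbb Q(A)\to1$. Conclude with the entropy inequality $\mathbb Q(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2$. ∎

A gradient descent trajectory has action zero. Its time reversal has action equal to the increase of $f$. A short segment traversed at unit speed has small action.

The matching upper bound has to control rare samples with very large weights.

**Lemma 13 (Cost of climbing).** *Assume (7), let $b>0$, and suppose that $\beta\sigma^2\to0$ or $b<\lambda$. Fix $\theta\in(0,1)$ and $M>0$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le he^{-M\beta}$ such that, uniformly on $\{f\le b\}$,*

$$\log\mathbb E\Big[e^{\theta\beta(f(x^+)-f(x))+M\beta|x^+-x|^2};\,\Omega\Big]\le\beta h\Big(o(1)-\theta(1-\theta)|\nabla f(x)|^2\Big).$$

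**Proof.** Let $g=\nabla f(x)$, so that $a_i=s\langle g,Z_i\rangle+O(s\sigma|Z_i|^2)$. Note that $\beta\sigma=2(N-1)s$ and $\beta h\asymp Ns^2$. Define

$$\rho=s^{-1/6},\qquad J=\{i:|Z_i|\le\rho\},\qquad Y=\sum_{i\notin J}|Z_i|^2+s^2\sum_{i\in J}(1+|Z_i|^6).$$

Each index in $J$ contributes at most $2s$ to $Y$. Independence and the Gaussian tail bound give $\log\mathbb Ee^{Y/4}\le CNs^2$. By Jensen's inequality,

$$\log\mathbb Ee^{o(1)Y}=o(\beta h), \tag{8}$$

where, here and below, $o(1)$ is deterministic.

*Step 1: The event $\Omega$.* For $i\in J$ we have $a_i=o(1)$. Hence

$$w_i\le4e^{-a_i}/N\quad\text{for all }i,\qquad\text{if }|J|\ge N/2. \tag{9}$$

If $\beta\sigma^2\to0$, let $\Omega$ be the whole space. Otherwise let $\Omega=\{|J|\ge N/2\}$, so that $\mathbb P(\Omega^c)\le(Ce^{-\rho^2/8})^N$. In this second case $\lambda>0$, so $\alpha=O(\log(1/\sigma))$. Both $\alpha$ and $\log(1/h)$ are then $O(\log(1/s))=o(\rho^2)$, which gives $\mathbb P(\Omega^c)\le he^{-M\beta}$.

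In both cases,

$$\beta\sigma^2\max_iw_i=o(1)\quad\text{on }\Omega. \tag{10}$$

Indeed, in the second case (9) and $f\ge0$ bound the left side by $8\alpha\sigma^2e^{\alpha b}$. This tends to zero because $b<\lambda$.

*Step 2: Pathwise bounds.* Let $S=\frac1N\sum_i(Z_i-\bar Z)(Z_i-\bar Z)^\top$. We claim that on $\Omega$,

$$\begin{aligned}
\beta\sigma\langle g,\xi\rangle&\le\beta\sigma\langle g,\bar Z-sSg\rangle+o(1)Y,\\
\beta\sigma^2|\xi|^2&\le2\beta\sigma^2|\bar Z|^2+o(1)Y .
\end{aligned}\tag{11}$$

Suppose first that $|J|\ge N/2$. Let $\xi_J$, $\bar Z_J$ and $S_J$ be the weighted mean, mean and empirical covariance of the samples in $J$ alone. Then

$$\xi=\xi_J+\sum_{i\notin J}w_i(Z_i-\xi_J).$$

Put $a_0=s\langle g,\xi_J\rangle=O(s\rho)$. For $i\notin J$, (9) and (10) give

$$\beta\sigma w_i\langle g,Z_i-\xi_J\rangle\le8e^{-a_i}(a_i-a_0)_++C\beta\sigma^2w_i|Z_i|^2\le o(1)|Z_i|^2 .$$

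Here we used $e^{-a_i}(a_i-a_0)_+\le e^{-a_0}(|a_i|+|a_0|)\le Cs|Z_i|^2$. By convexity, we also have $|\xi|^2\le|\xi_J|^2+\sum_{i\notin J}w_i|Z_i|^2$. In view of (10), it suffices to prove (11) with $\xi_J$ in place of $\xi$.

Apply (6) to the samples in $J$, whose interpolating weights are at most $C/N$. This gives

$$|\xi_J-\bar Z_J+sS_Jg|\le\frac{C(s+\sigma)Y}{Ns},\qquad|\xi_J-\bar Z_J|^2\le\frac{CY}N .$$

Moreover,

$$\begin{aligned}
\bar Z-\bar Z_J&=\frac1N\sum_{i\notin J}(Z_i-\bar Z_J),\\
S-S_J&=\frac1N\sum_{i\notin J}\big[(Z_i-\bar Z_J)^{\otimes2}-S_J\big]-(\bar Z-\bar Z_J)^{\otimes2}.
\end{aligned}$$

Since $|\bar Z_J|\le\rho$ and $\|S_J\|\le\rho^2$, each of $|\bar Z-\bar Z_J|$, $|\bar Z-\bar Z_J|^2$ and $\|S-S_J\|$ is at most $CY/N$. Together with $\beta\sigma\le2Ns$, these estimates prove (11).

Suppose now that $|J|<N/2$. On $\Omega$ this occurs only if $\beta\sigma^2\to0$. In this case $\sum_i(1+|Z_i|^2)\le4Y$. Since $\sum_iw_ia_i\le\frac1N\sum_ia_i$ by Lemma 7(i),

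$$\beta\sigma\langle g,\xi\rangle\le2\sum_i|a_i|+C\beta\sigma^2\sum_i|Z_i|^2\le o(1)Y .$$

Also $\beta\sigma|\langle g,\bar Z-sSg\rangle|\le CsY$ and $\beta\sigma^2|\xi|^2\le4\beta\sigma^2Y$. So (11) holds again.

*Step 3: Integration.* By Taylor's formula and (11), the exponent in the lemma is at most

$$\theta\beta\sigma\langle g,\bar Z-sSg\rangle+C\beta\sigma^2|\bar Z|^2+o(1)Y\qquad\text{on }\Omega.$$

The variables $\bar Z$ and $S$ are independent, and $N\langle g,Sg\rangle$ has the law of $|g|^2\chi^2_{N-1}$. For fixed $t>0$, therefore,

$$\begin{aligned}
\log\mathbb Ee^{t\beta\sigma\langle g,\bar Z-sSg\rangle}&=t^2\beta h|g|^2-\frac{N-1}2\log\Big(1+\frac{2t\beta\sigma s|g|^2}N\Big)\\
&=\beta h\big((t^2-t)|g|^2+o(1)\big).
\end{aligned}$$

The variable $\beta\sigma^2|\bar Z|^2$ has the law of $2h\chi^2_d$. Any fixed multiple of it has logarithmic exponential moment $O(h)=o(\beta h)$. Apply Hölder's inequality with exponent $\kappa>1$ on the first term, and use (8) for the last. The resulting bound is $\beta h((\kappa\theta^2-\theta)|g|^2+o(1))$. Let $\kappa\downarrow1$. ∎

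### A.4 Proofs of the Convergence Results

If Theorem 3 or Theorem 4 failed, there would be a sequence of counterexamples with thresholds tending to infinity. It therefore suffices to show that, along a subsequence of any such sequence, the measures $\mu$ in (4) converge to $\delta_{x_\ast}$. Here $\bar x\in B_r(x_\ast)$ and $0<p\le he^{-\gamma\beta}$.

**Proof of Theorem 4.** Along the sequence, $\alpha/\log(e/\sigma)\to\infty$ and $\beta\sigma^2\to\infty$. Lemma 8(ii) and (5) give

$$\int|x|\,d\mu\le C/\sigma^2. \tag{12}$$

Let $\check f$ be the convex envelope of $f$. Assumption 1 gives $f(y)\ge c|y-x_\ast|^2$, so $\check f$ satisfies the same bound. By convexity and Lemma 7(i),

$$\check f(x^+)\le\mathcal E_N. \tag{13}$$

*Case $\lim\sigma>0$.* Then $\alpha,N\to\infty$, and the measures $\mu$ are tight. For fixed $k$,

$$\mathbb E\check f(x^+)\le\mathbb E\mathcal E_k\le\mathbb E\min_{i\le k}f(X_i)+\frac{\log k}\alpha .$$

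The first term tends to zero as $k\to\infty$, uniformly for $x$ in a compact set and $\sigma$ bounded below. So $P(x,\cdot)\to\delta_{x_\ast}$ uniformly on compact sets, and (4) gives the claim.

*Case $\sigma\to0$.* Then $\lambda=0$ and $\bar\alpha\to\infty$. For $x$ close to $x_\ast$, (2) holds with $g=\nabla f(x)$ and a fixed $L$. Moreover, the tangent plane at such an $x$ lies below $f$. This follows from convexity in a fixed ball around $x_\ast$, and from $f(y)\ge c|y-x_\ast|^2$ outside that ball. Hence $\check f=f$ near $x_\ast$.

Fix a small $b>0$. On $\{b/2\le\check f\le b\}$, the gradient of $f$ is bounded away from zero. Take the corresponding $\theta$ from Lemma 7(iii), and put

$$\phi=\big(1-e^{\theta\beta(\check f-b)}\big)_+ .$$

By (13) and Lemma 7(iii), we have $P\phi\ge\phi$ on $\{\check f\ge b/2\}$ and $\phi-P\phi\le e^{-\theta\beta b/3}$ everywhere.

Let $|x|\le\sigma^{-3}$. By Lemma 8(ii), the mean time to reach $B_{R_0}$ from $x$ is at most $C\sigma^{-8}$. At the entry point, either $f<b/2$, or Lemma 10 moves the chain into $\{f<b/2\}$ with probability at least $e^{-o(\beta)}$. On that set $\phi\ge\frac12$. Lemma 9 with $m=\lceil\sigma^{-9}\rceil=e^{o(\beta)}$ now gives

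$$\mu\big(\check f\ge b,\ |x|\le\sigma^{-3}\big)\le e^{o(\beta)}\big(e^{-\gamma\beta}+e^{-\theta\beta b/3}\big)\to0 .$$

By (12), $\mu(|x|>\sigma^{-3})\to0$ as well. Since $b$ is arbitrarily small, $\mu\to\delta_{x_\ast}$. ∎

**Proof of Theorem 3.** Let $\Theta\to\infty$.

*Step 0: Reduction.* If $\lim\sigma>0$, then $\Theta_2,\Theta_3\to\infty$ force $\alpha,N\to\infty$. If $\sigma\to0$ and $\lim\alpha\sigma>0$, then $\lambda=0$, and $\Theta_3\to\infty$ forces $\beta\sigma^2\to\infty$. Both cases are covered by the preceding proof.

In the remaining case (7) holds, because $\Theta_1\to\infty$. Since $\Theta_4\to\infty$, we have $\beta\sigma^2\to0$, $\beta\sigma^2\to\infty$ or $\lambda=\infty$. The combination $\beta\sigma^2\to\infty$, $\lambda=0$ is again covered. Two possibilities remain:

- $\beta\sigma^2\to0$ or $\lambda=\infty$. We then set $\Lambda=\infty$.
- $\beta\sigma^2\to\infty$ and $0<\lambda<\infty$. We then set $\Lambda=\lambda$.

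Lemma 13 applies below the level $\Lambda$, and Lemma 10 applies above it.

*Step 1: Tightness.* We claim that $Pq(x)-q(x)\le h(C-c|x|)$. For $\alpha\ge1$, this follows from Lemma 8(i). For $\alpha<1$, the same lemma proves it where $\alpha|x|^2\ge C_1$, with $C_1$ large. Indeed, there

$$\sigma|x|\min\{\alpha\sigma|x|,1\}\ge\sigma^2\max\{\sqrt{C_1},\alpha|x|\}.$$

Where $\alpha|x|^2<C_1$, we have $s_x\le\sigma(1+\sqrt{C_1})\to0$. Lemma 11(i) then gives

$$Pq(x)-q(x)\le-h\langle\nabla q(x),\nabla f_\sigma(x)\rangle+o(h)(1+|x|)^2\le h(C-c|x|^2).$$

This proves the claim. Since $p\le h$, (5) yields $\int|x|\,d\mu\le C$.

*Step 2: Concentration on critical points.* For $b>0$, let $\phi=(b-f)_+^3$. Outside $\{f\le b\}$ we have $P\phi-\phi\ge0$. Inside, Lemma 11(ii) gives

$$P\phi-\phi=h\big(3(b-f)^2|\nabla f|^2+o(1)\big).$$

By (5), $\mu(P\phi-\phi)=o(h)$. So every weak limit of the measures $\mu$ is supported on critical points. Pass to a convergent subsequence, and suppose that the limit charges a critical point $z_0\ne x_\ast$. We derive a contradiction.

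*Step 3: Splitting the critical points.* Along a further subsequence, the limits

$$W(z)=\lim_{j\to\infty}\ \lim_n\ -\frac1\beta\log\mu\big(B_{1/j}(z)\big)\in[0,\infty]$$

exist for all critical points $z$. By monotonicity in the radius, $\mu(B_\delta(z))\ge e^{-\beta(W(z)+o(1))}$ for each $\delta>0$. Put

$$u(z)=W(z)-\min\{f(z),\Lambda\},\qquad u_0=u(z_0).$$

Since $W(z_0)=0$, we have $u_0<0\le u(x_\ast)$. Let $\mathcal C_0$ consist of the critical points with $u\le u_0$, and $\mathcal C_1$ of the others. Then $z_0\in\mathcal C_0$ and $x_\ast\in\mathcal C_1$. Choose $\Gamma\in(0,\gamma-c_\ast)$ such that $u\ge u_0+\Gamma$ on $\mathcal C_1$.

Every gradient descent trajectory converges to a critical point. Let $D_i$ be the set of points whose trajectory converges to a point of $\mathcal C_i$. These two sets partition $\mathbb R^d$. Define

$$H=\min_{\overline D_0\cap\overline D_1}f,\qquad H'=\min\{H,\Lambda\},\qquad E=u_0+H'.$$

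We have $H'>0$, because $x_\ast$ is interior to $D_1$. Every path from $z_0$ to $x_\ast$ meets $\overline D_0\cap\overline D_1$. Hence $H\le f(z_0)+c_\ast$, and so $E\le c_\ast$. In particular,

$$p\le he^{-\beta(E+\Gamma)}. \tag{14}$$

Fix $0<\eta<\min\{H',\Gamma/4\}$.

*Step 4: Lower bound on transitions.* We claim that there are $z\in\mathcal C_0$, $z'\in\mathcal C_1$ and $m=O(1/h)$ such that, for each $\delta>0$,

$$\mathbb P_\mu\big(\hat x_0\in B_\delta(z),\ \hat x_m\in B_\delta(z')\big)\ge e^{-\beta(E+\eta)}. \tag{15}$$

Suppose that $y_0\in D_0$ flows to $z\in\mathcal C_0$. A short segment followed by the reversed trajectory joins $z$ to $y_0$, with action arbitrarily close to $f(y_0)-f(z)$. Also $W(z)\le u_0+f(z)$. By Lemma 12, starting near $z$ and arriving near $y_0$ thus has exponential cost at most $u_0+f(y_0)$, up to an arbitrarily small error.

If $H\le\Lambda$, choose $y_0\in D_0$ and $y_1\in D_1$ close to a point attaining $H$. Extend the path by the segment from $y_0$ to $y_1$, the descent from $y_1$, and a short segment to its limit $z'$. Lemma 12 gives (15).

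If $H>\Lambda$, take $z'=x_\ast$. When $f(z_0)>\Lambda$, we have $E=0$, and Lemma 10 gives (15) with $z=z_0$ and $m=1$. Otherwise, follow a ray from $z_0$ to the first point $y_0$ with $f(y_0)=\Lambda+\eta'$, where $0<\eta'<\min\{\eta/2,H-\Lambda\}$. This segment stays below $H$, so $y_0\in D_0$. Steer the chain to $y_0$ as above, and then apply Lemma 10. This proves (15).

*Step 5: Upper bound on transitions.* For small $\delta$ and all $\zeta\in\mathcal C_1$,

$$\mu(B_\delta(\zeta))\le\exp\big(-\beta(u_0+\Gamma+\min\{f(\zeta),\Lambda\}-\eta)\big). \tag{16}$$

Let $b=H'-\eta$. If $f(z')\ge b$, then $\mu P^m\le2\mu$ and (16) bound the left side of (15) by $2e^{-\beta(E+\Gamma-2\eta)}$, a contradiction.

So $z'$ lies in the open set $U=\{f<b\}\setminus\overline D_0=\{f<b\}\cap D_1$. Since $b<H$, the compact set $\overline U$ has a positive distance $d_0$ from $\overline D_0$. For $\theta\in(0,1)$, put

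$$\phi=\big(1-e^{\theta\beta(f-b)}\big)\mathbf 1_U,$$

and choose $M\ge\max\{b/d_0^2,\gamma\}$. For $x\in U$ and every $y$,

$$\phi(y)\ge1-e^{\theta\beta(f(y)-b)+M\beta|y-x|^2}.$$

This is clear for $y\in U$. For $y\notin U$, either $f(y)\ge b$ or $|y-x|\ge d_0$, so the right side is nonpositive. Lemma 13 therefore gives, on $U$,

$$\phi-P\phi\le he^{-M\beta}+e^{\theta\beta(f-b)}\Big(e^{\beta h(o(1)-\theta(1-\theta)|\nabla f|^2)}-1\Big).$$

The last term is nonpositive outside the balls $B_\delta(\zeta)$ around the critical points $\zeta\in\overline U$. These points belong to $\mathcal C_1$ and satisfy $f(\zeta)\le b<\Lambda$. Since $h\le1$, convexity gives $e^{o(1)\beta h}-1\le he^{o(\beta)}$. For $\theta$ close to one and $\delta$ small, the last term is thus at most $he^{\beta(f(\zeta)-b+\eta)}$ on $B_\delta(\zeta)$. Outside $U$ we have $\phi-P\phi\le0$. With (14) and (16), we conclude that

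$$p+\mu\big((\phi-P\phi)_+\big)\le Che^{-\beta(E+\Gamma-3\eta)}.$$

For small $\delta$, we have $\phi=0$ on $B_\delta(z)$ and $\phi\ge\frac12$ on $B_\delta(z')$. Since $mh=O(1)$, Lemma 9 bounds the left side of (15) by $Ce^{-\beta(E+\Gamma-3\eta)}$. This contradicts $4\eta<\Gamma$.

Hence $\mu\to\delta_{x_\ast}$, which proves (1). The long-run statement, here and in Theorem 4, follows by letting $K\to\infty$ and using Proposition 1. ∎

### A.5 Proofs of the Negative Results

**Proof of Theorem 5.** Along a subsequence, one of the following holds.

- (W) $\Theta_3$ is bounded. Then $\beta\asymp N/\sigma$, $N\le C/\sigma$ and $\lambda=0$.
- (A) $\Theta_3\to\infty$ and $\Theta_4$ is bounded. Then $\alpha N\sigma^2\asymp1$ and $\lambda<\infty$. It follows that $\alpha\sigma\to0$, so (7) holds and $\beta\asymp\sigma^{-2}$.

In both cases, $\bar\alpha\to\infty$, $N\le\beta$ and $c/\sigma\le\beta\le C/\sigma^2$.

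*Step 1: The objective.* Let $R\ge12$, to be fixed at the end. We cut two small wells into the side of a wide bowl. Put

$$q(y)=1+\frac{|y|^2}{2R},\qquad z_\pm=Re_1\pm10e_2 .$$

Choose $f\in C^\infty$ with finitely many critical points such that

$$f(y)=\begin{cases}(\lambda+4)|y-z_+|^2,&y\in B_1(z_+),\\ \frac12+(\lambda+4)|y-z_-|^2,&y\in B_1(z_-),\\ q(y),&y\notin B_2(z_+)\cup B_2(z_-),\end{cases}$$

and $f\ge\frac12$ on the two annuli.

To construct $f$, interpolate with cutoff functions in the zones $\frac43\le|y-z_\pm|\le\frac53$. Then add $\chi(y)\langle v,y\rangle$, where $\chi$ is supported in the annuli and equals one near these zones. For small $v$, no critical point appears elsewhere in the annuli. By Sard's theorem, the critical points in the zones are non-degenerate for almost every $v$. Thus $f$ satisfies Assumption 2, with $x_\ast=z_+$.

*Step 2: Leaving the bowl.* Let $P^q$ be the MPPI kernel of the convex objective $q$. On $B_R$, Lemma 7(iii) applies to $q$ with $L=1$, $G_0=\frac14$ and $G_1=1$. The resulting $\theta$ does not depend on $R$. Put

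$$\phi=\big(1-e^{\theta\beta(q-1-R/8)}\big)_+ .$$

This function is supported in $B_{R/2}$ and is at least $\frac12$ on $B_{R/4}$. Lemma 7 gives $P^q\phi\ge\phi$ outside $B_{R/4}$, and $\phi-P^q\phi\le e^{-3\theta\beta R/32+o(\beta)}$ inside. The steps for $f$ and $q$ agree unless a sample lands in one of the balls $B_2(z_\pm)$. Hence

$$\sup(\phi-P\phi)\le e^{-3\theta\beta R/32+o(\beta)}+CNe^{-R^2/(64\sigma^2)}\le e^{-c_1R\beta}, \tag{17}$$

with $c_1>0$ independent of $R$.

*Step 3: Descending into the bowl.* By Lemma 7(iii) and Jensen's inequality, $P^qq\le q-\sigma^2$ on $\{R/4<|x|<R-3\}$. Start the $P^q$-chain in this annulus with $|x|\le R-5$. By optional stopping, the mean exit time is at most $q(x)/\sigma^2$, and the probability of an outward exit is at most

$$q((R-5)e_1)\big/q((R-3)e_1)<1.$$

Before the exit, and within $\sigma^{-3}$ steps, a sample lands in $B_2(z_\pm)$ with probability at most $C\sigma^{-3}Ne^{-1/(4\sigma^2)}\to0$. So from every point of $B_{R-5}$, the $P$-chain reaches $B_{R/4}$ within $\sigma^{-3}$ steps with probability at least $c(R)>0$.

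*Step 4: Leaving the global well.* We show that, for some $\delta>0$, the chain moves from any point of $B_\delta(x_\ast)$ to $B_{R-5}$ within $O(\sigma^{-2})$ steps with probability at least $e^{-C_2\beta}$, where $C_2$ does not depend on $R$.

*Case (W).* Join $x\in B_1(z_+)$ to $(R-6)e_1$ by points $y_0=x,y_1,\dots,y_k$, with spacing at most $\sigma$ and $k\le14/\sigma$. From any point of $B_\sigma(y_j)$, all samples land in $B_\sigma(y_{j+1})$ with probability at least $c(d)^N$. Their weighted mean then lies in this ball too. The whole path has probability at least $e^{-CN/\sigma}\ge e^{-C_2\beta}$.

*Case (A).* By Lemma 12, the chain moves from some ball $B_\delta(x_\ast)$ to

$$\{x\in B_1(z_+):|f(x)-\lambda-2|\le\tfrac14\}$$

with probability at least $e^{-C\beta}$. The constant does not depend on $R$, because the steering path lies in $B_1(z_+)$.

From such an $x$, the samples $X_2,\dots,X_N$ lie in $B_{\sqrt\sigma}(x)\subset B_1(z_+)$ with probability tending to one. Since $N\asymp1/(\alpha\sigma^2)$ and $\alpha\to\infty$, we have $\log(N-1)/\alpha\to\lambda$. Therefore

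$$\ell:=-\frac1\alpha\log\sum_{i\ge2}e^{-\alpha f(X_i)}=f(x)-\lambda+o(1)\in\big[\tfrac32,\tfrac52\big].$$

The shell $\{y\in B_1(z_-):|f(y)-\ell|\le1/(10\alpha)\}$ has volume at least $c/\alpha$ and lies within distance $22$ of $x$. Given the other samples, $X_1$ lands in it with probability at least

$$(c/\alpha)\,e^{-242/\sigma^2}\ge e^{-C\beta}.$$

Then $w_1=1/(1+e^{\alpha(f(X_1)-\ell)})$ satisfies $|w_1-\frac12|\le\frac1{40}$, and so $x^+\in B_2(Re_1)$.

From this ball, the gradient flow is $y(t)=e^{-t/R}y(0)$. It stays in $\{|y_2|\le2\}$, avoids both wells, and lies in $B_{R-6}$ at time $R$. By Lemma 12 and a finite cover, the chain reaches $B_{R-5}$ with probability at least $e^{-o(\beta)}$.

*Step 5: Conclusion.* Apply Lemma 9 with $\mu=\pi$, $p=0$ and $m=O(\sigma^{-3})=e^{o(\beta)}$. Steps 3 and 4 and (17) give

$$\pi(B_\delta(x_\ast))\le e^{-\beta(c_1R-C_2-o(1))}.$$

Choosing $R>C_2/c_1$ proves the theorem. ∎

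**Proof of Theorem 2.** Sufficiency follows from Theorem 3 and Proposition 1. For necessity, pass to a subsequence along which some $\Theta_j$ is bounded.

We use the following observation. Let $\phi\ge0$ be in $C_c^2$, so that $P\phi-\phi\ge0$ outside its support. Suppose that, for some numbers $\kappa_n>0$, we have $P\phi-\phi\ge\kappa_n$ on $B_\delta(x_\ast)$ and $P\phi-\phi\ge-C\kappa_n$ on the support. Then $\pi(P\phi-\phi)=0$ implies

$$\pi(B_\delta(x_\ast))\le C/(1+C). \tag{18}$$

*Case 0: $\lim\sigma>0$ and $N$ is bounded.* Take $f(y)=|y|^2/2$. From any point of $B_1$, all samples land in $B_1(3e_1)$ with probability at least $c$. Hence $\pi(B_1(3e_1))\ge c\,\pi(B_1)$, which excludes $\pi\to\delta_0$.

From now on we may assume $\sigma^2/N\to0$.

*Case 1: $\Theta_1$ is bounded.* Then $\alpha\sigma\le C\sigma/N\to0$ and $h\le C\sigma^2/N$. Take $f(y)=|y|^2/2$ and $\phi(y)=|y|^2$ near the origin. By Lemma 11(ii), (18) applies with $\kappa_n=\sigma^2/(2N)$ and small $\delta$.

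*Case 2: $\Theta_1\to\infty$ and $\Theta_2$ is bounded.* Then $N\to\infty$, $\sigma\to\sigma_0>0$ and $\alpha\to\alpha_0<\infty$. Take $f(y)=|y|^2/2+\chi(y_1)$. Here $\chi\ge0$ is smooth and convex, has bounded second derivative, and vanishes exactly on $(-\infty,0]$. The minimiser is $x_\ast=0$.

Suppose that $\alpha_0>0$ and $\pi\to\delta_0$. Chebyshev's inequality for the numerator and denominator of the update shows that $\pi=\pi P$ converges to the point mass at

$$\frac{\mathbb E[Xe^{-\alpha_0f(X)}]}{\mathbb E[e^{-\alpha_0f(X)}]},\qquad X\sim\mathcal N(0,\sigma_0^2I).$$

This point has a negative first coordinate, a contradiction.

If $\alpha_0=0$, then $\alpha\sigma\to0$, $\sigma^2/N=o(h)$ and $\partial_1f_{\sigma_0}(0)>0$. Take $\phi(y)=2-y_1$ near the origin. By Lemma 11(ii), (18) applies with $\kappa_n=ch$.

*Case 3: $\Theta_1\to\infty$, and $\Theta_3$ or $\Theta_4$ is bounded.* If $\Theta_3$ is bounded, then $\sigma\to0$, since Case 0 is excluded. If $\Theta_4$ is bounded, then $\sigma\to0$ because $\alpha N\to\infty$. Theorem 5 now provides the counterexample. ∎
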